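# Multi-Criteria Max-TSP: Constant Ratios with Nearly Optimal Dependence on the Number of Objectives

Claude

*Autonomous unpublished manuscript*

We give deterministic algorithms for the maximum traveling salesman problem with $k$ objectives and non-negative rational weights encoded in binary. Their ratios are $2/3-\varepsilon$ for directed and $3/4-\varepsilon$ for undirected graphs, for every $k$. This improves Manthey's deterministic ratios $\frac1{4k-2}-\varepsilon$ and $\frac1{2k}-\varepsilon$, and also the randomized ratios $1/2$ and $2/3$ of Glaßer, Reitwießner, and Witek.

We also nearly determine how the running time depends on $k$. Fix $\varepsilon$, and consider an input of length $N$ with $n$ vertices. An attainable target vector is approximated in time $k^{O(k)}N^{O(1)}$. So is the whole Pareto curve if the weights are polynomially bounded integers. Under the exponential time hypothesis, no positive ratio is possible in time $2^{o(k)}N^{O(1)}$. For general weights, we approximate the Pareto curve in time $k^{O(k^2)}n^{\lfloor k/2\rfloor}N^{O(1)}$. The exponent $\lfloor k/2\rfloor$ is unconditionally optimal up to an additive constant.

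## 1 Multi-Criteria Max-TSP

Let $G=(V,E)$ be a complete graph on $n\ge3$ vertices with weights $w=(w_1,\dots,w_k):E\to\mathbb Q_{\ge0}^k$, where $k\ge2$. A *tour* is a Hamiltonian cycle, and we want tours that are heavy in all $k$ objectives. The problem is called *$k$-Max-ATSP* for directed and *$k$-Max-STSP* for undirected graphs. We do not assume that $k$ is constant.

Vectors are compared coordinate by coordinate, and a scalar in such a comparison stands for the constant vector. There are two natural tasks for a ratio $\alpha\le1$.

- In the *target problem*, a vector $t\in\mathbb Q^k_{\ge0}$ is part of the input. We must output a tour $H$, and $w(H)\ge\alpha t$ must hold if some tour has weight at least $t$.
- An *$\alpha$-approximate Pareto curve* is a set of tours that contains, for each tour $\tilde H$, a tour $H$ with $w(H)\ge\alpha w(\tilde H)$.

We write $N$ for the binary length of the input, $[k]$ for $\{1,\dots,k\}$, and $\|\cdot\|$ for the $\ell_1$-norm. We assume $0<\varepsilon<1/2$. Constants hidden by $O(\cdot)$ do not depend on $k$, and they do not depend on $\varepsilon$ unless $\varepsilon$ is said to be fixed. A *path set* is the edge set of a collection of vertex-disjoint paths, which must be directed paths if $G$ is directed. Every path set extends to a tour of at least the same weight.

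### 1.1 Previous Work

Manthey [15] gave deterministic algorithms with ratio $\frac1{4k-2}-\varepsilon$ and running time $n^{O(k/\varepsilon)}$ for $k$-Max-ATSP, and with ratio $\frac1{2k}-\varepsilon$ and running time $n^{O(k^3/\varepsilon^3)}$ for $k$-Max-STSP. For $k=2$, he obtained $1/4-\varepsilon$ and $3/8-\varepsilon$. He asked whether deterministic algorithms can reach ratios independent of $k$.

The best published ratios that we know are $1/2$ and $2/3$. They are due to Glaßer, Reitwießner, and Witek [9], who sharpened an earlier result of Manthey [14], and they use randomization. All these algorithms enumerate edge sets whose size grows with $k$. Hence the degree of their running time grows with $k$, even for weights $0$ and $1$.

For a single objective, Max-ATSP has $2/3$-approximations by Kaplan et al. [13] and by Paluch, Elbassioni, and van Zuylen [17], and a preprint of Paluch [16] gives $7/10$. For Max-STSP, Serdyukov [19] obtained $3/4$ and Dudycz et al. [7] obtained $4/5$. These algorithms return the best of several candidates. With several objectives, each candidate may be bad in some objective.

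### 1.2 New Results

Let $f=(k/\varepsilon)^{O(k/\varepsilon^3)}$ and $g=(k/\varepsilon)^{O(k^2)}$. Table 1 summarizes Theorems 2.7 and 3.2, which in particular answer Manthey's question.

| task | ATSP | STSP | deterministic | running time |
|---|---|---|---|---|
| Pareto curve [15] | $\frac1{4k-2}-\varepsilon$ | $\frac1{2k}-\varepsilon$ | yes | $n^{O(k/\varepsilon)}$, $n^{O(k^3/\varepsilon^3)}$ |
| Pareto curve [9] | $\frac12$ | $\frac23$ | no | polynomial for constant $k$ |
| **target problem** | $\frac23-\varepsilon$ | $\frac34-\varepsilon$ | yes | $f\,N^{O(1)}$ |
| **Pareto curve** | $\frac23-\varepsilon$ | $\frac34-\varepsilon$ | yes | $fg\,n^{\lfloor k/2\rfloor}N^{O(1)}$ |
| **Pareto curve, weights in $\{0,\dots,W\}$** | $\frac23-\varepsilon$ | $\frac34-\varepsilon$ | yes | $f\log^k(nW)\,N^{O(1)}$ |

Table 1: Earlier results and new results (bold).

For fixed $\varepsilon$ and polynomially bounded integer weights, the running time stays polynomial up to $k=O(\log n/\log\log n)$ objectives. For general weights, our curves consist of at most $g\,n^{\lfloor k/2\rfloor}\log^kn$ tours, however large the weights are. In the directed case and for fixed $k$ and $\varepsilon$, this size is optimal up to the polylogarithmic factor. Section 4 contains the lower bounds.

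Our ratios stay below the single-criterion ratios $7/10$ and $4/5$. Unlike the algorithms of [15], ours use linear programming and binary encoded weights.

Several ingredients come from earlier work:

- The two relaxations are those of Paluch et al. [17] and Serdyukov [19].
- Discrepancy rounding was applied to multi-criteria Max-TSP in [9].
- Merging matchings along pieces of alternating paths is a known technique for budgeted matching [3, 4, 10].
- To avoid enumerating heavy edges, we use color-coding [1] and an exchange argument in the spirit of the representative sets of Doron-Arad, Kulik, and Shachnai [6].

## 2 Max-ATSP

The algorithm has three layers. The innermost layer solves the target problem when all edges are light, in time polynomial in both $n$ and $k$. It breaks a relaxed solution into small pieces and chooses among the candidates separately on each piece. The second layer finds substitutes for the heavy edges of an unknown good tour. The third layer generates a short list of targets. Only Lemma 2.4 is specific to directed graphs, so we prove the other lemmas for both variants.

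Throughout, $L\ge16$ is an integer, eventually of order $1/\varepsilon$, and $\delta=1/L^2$. An edge $e$ is *light* if $\|w(e)\|\le\delta$ and *heavy* otherwise. We use the $\ell_1$-norm because the error in the following form of the Beck–Fiala theorem [2] does not depend on $k$.

**Lemma 2.1.** *Let $S_1,\dots,S_m$ be non-empty lists of vectors in $\mathbb Q^k$ of norm at most $\beta$, and let $\mu$ be the sum of their averages. In polynomial time, we can select one vector from each list such that the sum differs from $\mu$ by at most $2\beta$ in each coordinate.*

*Proof.* Give each entry $v$ of $S_j$ a variable $x_v\in[0,1]$, initially $1/|S_j|$. A variable is *floating* if it is fractional. Coordinate $i$ is *active* if the sum of $|v_i|$ over the floating variables exceeds $2\beta$. We keep integral variables fixed, keep the variables of each list summing to $1$, and keep $\sum_vx_vv_i=\mu_i$ for active $i$.

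Suppose that $z>0$ variables float. At most $z/2$ lists contain a floating variable, and fewer than $z/2$ coordinates are active. Thus a vertex of the polytope given by our constraints has fewer than $z$ floating variables. We move to such a vertex and repeat. A coordinate has value $\mu_i$ when it is first inactive, and it changes by at most $2\beta$ afterwards. □

**Lemma 2.2.** *Let $F$ be a disjoint union of paths and cycles whose edges carry vectors $d(e)\ge0$ of norm at most $\beta$, and let $\ell\ge1$ be an integer. In polynomial time, we can find $R\subseteq F$ such that $d(R)\le d(F)/\ell+2\beta$ and every component of $F\setminus R$ has fewer than $4\ell$ edges.*

*Proof.* List the edges component by component in the order of traversal. Split the list into groups of $\ell$ consecutive edges, ignoring an incomplete last group. Select one edge of each group for $R$ by Lemma 2.1. Every run of consecutive unselected edges has length less than $2\ell$, and a component of $F\setminus R$ is covered by at most two runs. □

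Both relaxations are matching problems of the following kind. A *gadget graph* consists of nodes called *ports* and of *gadgets*. A gadget has two private nodes, a *middle edge* of weight $0$ between them, and edges that join its private nodes to ports. A matching is *valid* if it covers all private nodes.

**Lemma 2.3.** *Consider a gadget graph with only light edges and a vector $s\in[0,2]^k$. In time polynomial in the input length and $L$, we can decide whether a convex combination of valid matchings has weight at least $s$, and if so, find a valid matching of weight at least $s-O(1/L)$.*

*Proof.* Let $m$ be the number of edges. The convex hull of the valid matchings is a face of the matching polytope. By the ellipsoid method [11], we can find a point of weight at least $s$ in it, if there is one, and write this point as a convex combination of at most $m+1$ valid matchings.

Let $r_0$ be the least power of two with $r_0\ge m(m+1)$. Round the coefficients down to multiples of $1/r_0$, and give the remainder to the matching of all middle edges. This yields a list of $r_0$ valid matchings of average weight at least $s-\delta$.

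We repeatedly halve the list. Suppose that it has $2r$ matchings of total weight $\omega$. Pair them up, and let $F$ be the disjoint union of the $r$ symmetric differences. For an edge $e$ in the symmetric difference of a pair $M,M'$, let $d(e)$ be the weight of $M$ plus the weight of $M'$ within the gadget of $e$. A matching has at most two edges in a gadget, so $\|d(e)\|\le4\delta$ and $d(F)\le4\omega$. Apply Lemma 2.2 with $\ell=\lceil L\sqrt r\rceil$ to obtain $R$. Call a gadget *spoiled* for a pair if it contains an edge of $R$ from that pair.

For each component of $F\setminus R$, we will choose either its $M$-edges or its $M'$-edges. Together with $M\cap M'$, the edges chosen for a pair form a matching. In each spoiled gadget, we replace the edges of this matching by the middle edge. The result is valid. Indeed, a private node of an unspoiled gadget is either covered by $M\cap M'$, or its two edges lie in one component and exactly one of them is chosen.

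If all choices are uniformly random, the $r$ new matchings have expected total weight at least $(\omega-d(R))/2$. The weight outside the spoiled gadgets is additive over the components, and each alternative has norm at most $4\ell\delta$. Lemma 2.1 therefore finds choices of total weight
$$\omega'\ge\left(1-\frac4\ell\right)\frac \omega2-4\delta-8\ell\delta .$$
Since $L\sqrt r\le\ell\le2L\sqrt r$, the averages satisfy
$$\frac{\omega'}{r}\ge\left(1-\frac4{L\sqrt r}\right)\frac \omega{2r}-\frac{24}{L\sqrt r}.$$
The sum of $1/\sqrt r$ over all powers of two is less than $4$. Hence the last remaining matching has weight at least $(1-16/L)(s-\delta)-96/L\ge s-O(1/L)$. □

A *light-edge algorithm with ratio $\alpha$* receives a complete graph with only light edges and a vector $s\in[0,1]^k$. It is deterministic, runs in time polynomial in the input length and $L$, and returns a path set $P$. If some path set has weight at least $s$, then $w(P)\ge\alpha s-O(1/L)$.

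**Lemma 2.4.** *Directed graphs admit a light-edge algorithm with ratio $2/3$.*

*Proof.* We use a version of the half-edge relaxation of [17]. Each vertex $u$ has ports $u^+$ and $u^-$. Each pair $\{u,v\}$ has a gadget with private nodes $a_{uv}$ and $a_{vu}$. The node $a_{uv}$ is joined to $u^+$ with weight $w(u,v)/2$ and to $u^-$ with weight $w(v,u)/2$. The node $a_{vu}$ is joined to the ports of $v$ in the same way.

An arc $(u,v)$ corresponds to the edges $u^+a_{uv}$ and $v^-a_{vu}$. Thus every path set gives a valid matching of the same weight. Apply Lemma 2.3, and return $\emptyset$ if it finds no matching.

Let $F$ be the undirected graph of those pairs whose middle edge is not in the matching. It is simple and has maximum degree at most two. For $e\in F$, let $d(e)$ be the weight of the matching in the gadget of $e$. After applying Lemma 2.2 with $\ell=L$ and deleting $R$, all components of $F$ have fewer than $4L$ edges, and still $d(F)\ge s-O(1/L)$.

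For each component $Z$, we construct three path sets on its vertices with total weight $2d(Z)$. Fix a direction in which to traverse $Z$. A vertex $u$ is *forward* if it uses $u^+$ towards its successor or $u^-$ towards its predecessor, and *backward* otherwise. If $u$ has both neighbors, these two conditions are equivalent. An edge $e$ from $u$ to its successor $v$ contributes arcs as follows.

| ends of $e$ | $d(e)$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|
| both forward | $w(u,v)$ | $(u,v)$ | – | $(u,v)$ |
| both backward | $w(v,u)$ | – | $(v,u)$ | $(v,u)$ |
| mixed | $\frac12(w(u,v)+w(v,u))$ | $(u,v)$ | $(v,u)$ | – |

The total weight is $2d(Z)$. Within each $P_i$, adjacent arcs point the same way along $Z$. So $P_i$ is a path set unless $Z$ is a cycle and $P_i$ goes all the way around it. We repair these exceptions by moving arcs.

1. Suppose that all vertices have the same type, say forward. Then $P_2$ is empty. Move one arc of $P_1$ and a different arc of $P_3$ to $P_2$. They form a path set because $Z$ has length at least three.
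2. Suppose that both types occur and exactly one of $P_1,P_2$ is a cycle, say $P_1$. Take a forward vertex $u$ with a backward successor $v$. No two backward vertices are adjacent, so $v$ is isolated in $P_3$. Also, $u$ has no outgoing arc in $P_3$. Move $(u,v)$ from $P_1$ to $P_3$.
3. Suppose that $P_1$ and $P_2$ are both cycles. Then all edges are mixed, $P_3$ is empty, and $Z$ has length at least four. Move two vertex-disjoint arcs to $P_3$, one from $P_1$ and one from $P_2$.

The weight of each of the three path sets has norm at most $4L\delta=4/L$. Lemma 2.1 selects one path set per component, with total weight at least $\frac23d(F)-8/L$. □

After scaling, a tour has only $O(kL^2)$ heavy edges. Enumerating them would put $k$ into the exponent of $n$. Algorithm 1 instead looks for any path set that has about the same weight and interferes little with the rest of the tour. It uses the parameters
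$$p=10kL^3,\qquad\gamma=\frac1{pL},\qquad q=5kpL .$$

Identify $V$ with $[n]$, and let $\pi$ be a prime in $(n,2n]$. For $r\in[\pi-1]$, define the coloring $h_r(v)=(rv\bmod\pi)\bmod q^2$. Two distinct vertices receive the same color for at most a $2/q^2$ fraction of all $r$. Hence every set of at most $q$ vertices is colored injectively by some $h_r$ [8].

A *pattern* is a path set, possibly empty, whose vertices are at most $p$ of the $q^2$ colors. A *realization* of a pattern replaces each of its colors by a vertex of that color. It is therefore a path set of $G$. The *rounded weight* of an edge set $K$ is $\sum_{e\in K}\lfloor w(e)/\gamma\rfloor$, with floors taken in each coordinate.

> **Algorithm 1** (target problem)
>
> 1. Ignore the objectives with $t_i=0$; if none remain, return any tour. Replace each $w_i(e)$ by $\min\{w_i(e),t_i\}$.
> 2. If $n\le2kL^2$, let all tours be candidates and go to step 4.
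> 3. For every $a\in\{0,\dots,\lfloor\log_2n\rfloor\}^k$, work with the scaled weights $w_i/(2^{a_i}t_i)$. For every coloring $h_r$, every pattern, and every rounded weight attained by a realization of this pattern:
>    - compute one such realization $K'$;
>    - delete the vertices of $K'$ and set the weights of the remaining heavy edges to $0$;
>    - run the light-edge algorithm with $s=\max\{0,\,1-w(K')-6/L\}$ to get $P$;
>    - extend $K'\cup P$ to a candidate tour.
> 4. Return a candidate $H$ that maximizes $\min_iw_i(H)/t_i$ for the original weights.

**Lemma 2.5.** *In both the directed and the undirected case, a light-edge algorithm with ratio $\alpha\in[1/2,1]$ yields a deterministic algorithm for the target problem with ratio $\alpha-\varepsilon$ and running time $(k/\varepsilon)^{O(k/\varepsilon^3)}N^{O(1)}$.*

*Proof.* Let $\tilde H$ be a tour with $w(\tilde H)\ge t$, and assume $n>2kL^2$. After step 1, we have $t\le w(\tilde H)\le nt$. So for some $a$, the scaled weights satisfy $1\le w(\tilde H)<2$. We show that some candidate has scaled weight at least $\alpha-O(1/L)$. A suitable $L=O(1/\varepsilon)$ then gives the claimed ratio.

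*Isolating the heavy edges.* Since $\|w(\tilde H)\|<2k$, the tour has fewer than $2kL^2$ heavy edges. In particular, it has a light edge, which we delete. Contract the heavy edges of the resulting path, apply Lemma 2.2 with $d=w$ and $\ell=L$, delete $R$, and undo the contractions. We get a path set $U\subseteq\tilde H$ with
$$w(U)\ge1-2/L-3\delta\ge1-3/L,$$
and each component of $U$ has fewer than $4L$ light edges.

Let $K$ be the union of the components that contain a heavy edge, and let $Q=U\setminus K$. A component with $h\ge1$ heavy edges has at most $h+4L\le5Lh$ vertices. Thus $|V(K)|\le p$.

*Replacing $K$.* Let $X$ be the set of endpoints of the edges of $Q$ whose weight has norm greater than $\gamma$. Then $|X|\le4k/\gamma=4kpL$, and $X$ is disjoint from $V(K)$. Some $h_r$ is injective on $V(K)\cup X$. Consider the iteration for this coloring, the pattern $h_r(K)$, and the rounded weight of $K$.

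The realization $K'$ satisfies $w(K')\ge w(K)-p\gamma=w(K)-1/L$. It uses the same colors as $K$, so it avoids $X$. Hence at most $2p$ edges of $Q$ touch $K'$, and each has norm at most $\gamma$. The other edges of $Q$ are light and form a path set of weight at least
$$w(U)-w(K)-2/L\ge1-w(K')-6/L .$$
So $s$ is attainable, and
$$w(K'\cup P)\ge w(K')+\alpha s-O(1/L)\ge\alpha-O(1/L).$$

*Running time.* Step 2 produces $(kL)^{O(kL^2)}$ tours. The inequality $x^k\le k!\,e^x$ gives
$$(1+\log_2n)^k\le k^{O(k)}n,\tag{1}$$
which bounds the number of vectors $a$. There are at most $2n$ colorings. A pattern is described by a sequence of at most $p$ distinct colors, with marks where new paths begin. So there are at most $(2q^2+1)^p=(kL)^{O(kL^3)}$ patterns.

All scaled weights are at most $1$, so the rounded weights of realizations lie in $\{0,\dots,p^2L\}^k$. We find one realization for each attainable rounded weight by dynamic programming along the sequence of colors. A state consists of the position, the vertex chosen there, and the rounded weight so far. Altogether, the time is $(kL)^{O(kL^3)}N^{O(1)}$. □

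To get a Pareto curve, one can try all targets on a geometric grid [18]. The size of this grid depends on the magnitude of the weights. The next lemma removes this dependence. An edge that matters for only one undecided objective can be exchanged for an edge from a short list. We pay a factor of $n$ only for an edge that fixes the order of magnitude of two objectives at once.

**Lemma 2.6.** *In both the directed and the undirected case, there is a set $T$ of at most $(k/\varepsilon)^{O(k^2)}n^{\lfloor k/2\rfloor}\log^kn$ vectors with the following property. For every tour $\tilde H$, there are $t\in T$ and a tour $H$ with*
$$w(H)\ge t\ge(1-\varepsilon)w(\tilde H).$$
*Such a set can be computed deterministically in time $(k/\varepsilon)^{O(k^2)}n^{\lfloor k/2\rfloor}N^{O(1)}$.*

*Proof.* Put $\lambda=1/\lceil11k/\varepsilon\rceil$ and $z=2k/\lambda$. Let $A$ be the set of powers of $1+\lambda$ in $[1,n/\lambda]$. In the directed case, a *star* is the set of all edges with a given tail or the set of all edges with a given head. In the undirected case, it is the set of all edges at a given vertex. The given vertex is the *center*.

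*The search tree.* A node consists of a set $J\subseteq[k]$ and values $t_j$ for $j\in J$. At this node, $w_j(e)$ is truncated to $\min\{w_j(e),t_j\}$ for all $j\in J$. The root has $J=\emptyset$. A node with $J=[k]$ is a leaf and contributes $(1-5\lambda k)t$ to $T$.

At any other node, let $i$ be the least index outside $J$. We build two edge sets, in both cases scanning edges by non-increasing $w_i$.

- The *class* of $e$ is the tuple of the numbers $\lfloor w_j(e)/(\lambda t_j)\rfloor$ for $j\in J$ with $t_j>0$. Scan each class separately. Keep an edge unless one of its two stars already contains $z$ kept edges of the class. Stop once $2z^2$ edges of the class are kept. Let $S$ be the set of all kept edges.
- Scan all edges, and keep an edge if it is vertex-disjoint from those kept before. Stop once $z$ edges are kept. Let $M$ be the resulting matching.

The node has two kinds of children.

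1. For $e\in S\cup M$ and $a\in A$, add $i$ to $J$ with $t_i=a\,w_i(e)$.
2. For an edge $e$ that shares a vertex with $M$, an index $j\notin J\cup\{i\}$, and $a,b\in A$, add $i$ and $j$ to $J$ with $t_i=a\,w_i(e)$ and $t_j=b\,w_j(e)$.

There are at most $(1+1/\lambda)^k$ classes, at most $4zn$ edges touch $M$, and $|A|\le(k/\varepsilon)^{O(1)}\log n$. So for some $B=(k/\varepsilon)^{O(k)}$, a node has at most $B\log n$ children of the first kind and at most $Bn\log^2n$ of the second kind. A path from the root takes at most $\lfloor k/2\rfloor$ steps of the second kind, and there are at most $2^k$ sequences of kinds. Thus there are at most $(2B)^kn^{\lfloor k/2\rfloor}\log^kn$ leaves. With (1), this proves the bounds on size and time.

*The invariant.* Fix $\tilde H$, and let $y$ be its weight vector before any truncation. We walk down the tree and maintain a non-empty subset $U$ of some tour, initially $U=\tilde H$. At depth $r$, we require
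$$
\begin{aligned}
w_j(U)&\ge(1-5\lambda r)\,y_j&&\text{for }j\notin J,\\
w_j(U)&\ge(1-5\lambda r)\,t_j\quad\text{and}\quad t_j\ge(1-6\lambda k)\,y_j&&\text{for }j\in J.
\end{aligned}\tag{2}
$$
At a leaf, a tour containing $U$ then has weight at least $(1-5\lambda k)t\ge(1-11\lambda k)y\ge(1-\varepsilon)y$, as required.

*One step.* Call an edge of $U$ *essential for $j$* if its $w_j$-weight exceeds $\lambda w_j(U)$. Let $X$ be the set of endpoints of edges that are essential for some objective. Then $|X|<z$. Let $e\in U$ maximize $w_i$. We choose an edge $e'$ according to the first case that applies.

*Case 1: $e$ is essential for no objective outside $J\cup\{i\}$.* If $e\in S$, put $e'=e$ and leave $U$ unchanged. Otherwise, there are two possibilities.

- The scan rejected $e$. Then a star of $e$ contains $z$ edges of its class that were kept earlier. Choose $e'$ among them such that its endpoint other than the center is outside $X$. Call this endpoint *fresh*.
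- The scan stopped before reaching $e$. Each vertex meets at most $2z$ of the $2z^2$ kept edges of the class. So one of these edges, $e'$, avoids $X$. Call both its endpoints *fresh*.

Delete $e$ and all edges at fresh vertices from $U$, and add $e'$. The result is a path set, because $e'$ is either an isolated edge or a pendant edge that takes the place of $e$ at the center.

Apart from $e$, we have deleted at most four edges, and none of them is essential. Moreover, $w_i(e')\ge w_i(e)$, and $w_j(e')\ge w_j(e)-\lambda t_j$ for $j\in J$. So $w_j(U)$ drops by at most $5\lambda w_j(U)$ for $j\notin J$, and by at most $4\lambda w_j(U)+\lambda t_j$ for $j\in J$.

*Case 2: $e$ shares no vertex with $M$.* Then $M$ has $z$ edges, all of $w_i$-weight at least $w_i(e)$. One of them, $e'$, avoids $X$. Delete the edges of $U$ at its endpoints and add $e'$. We get a path set, and every $w_j(U)$ drops by at most $4\lambda w_j(U)$.

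*Case 3: $e$ shares a vertex with $M$ and is essential for some $j\notin J\cup\{i\}$.* Put $e'=e$ and leave $U$ unchanged. We have $w_j(e)\le w_j(U)\le w_j(e)/\lambda$.

In all cases, the new $U$ satisfies (2) for the old $J$ with $r+1$ in place of $r$. Also, $e'$ maximizes $w_i$ in the new $U$, so $w_i(e')\le w_i(U)\le nw_i(e')$. Hence there is a child such that $t_h\le w_h(U)\le(1+\lambda)t_h$ for each newly added index $h$. It is of the first kind in Cases 1 and 2, and of the second kind in Case 3. Truncating $w_h$ at $t_h$ preserves $w_h(U)\ge t_h$, and
$$t_h\ge\frac{1-5\lambda k}{1+\lambda}\,y_h\ge(1-6\lambda k)\,y_h .$$
So (2) holds at this child. □

**Theorem 2.7.** *There are $f=(k/\varepsilon)^{O(k/\varepsilon^3)}$ and $g=(k/\varepsilon)^{O(k^2)}$ such that the following tasks for $k$-Max-ATSP can be solved deterministically with ratio $2/3-\varepsilon$:*

1. *the target problem, in time $f\,N^{O(1)}$;*
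2. *computing an approximate Pareto curve of at most $g\,n^{\lfloor k/2\rfloor}\log^kn$ tours, in time $fg\,n^{\lfloor k/2\rfloor}N^{O(1)}$;*
3. *computing an approximate Pareto curve for weights in $\{0,\dots,W\}$ with $W\ge1$, in time $f\log^k(nW)\,N^{O(1)}$.*

*Proof.* Item 1 follows from Lemmas 2.4 and 2.5. For item 2, compute $T$ by Lemma 2.6 and solve the target problem for every $t\in T$, both with accuracy $\varepsilon/2$. The ratio is $(2/3-\varepsilon/2)(1-\varepsilon/2)\ge2/3-\varepsilon$.

For item 3, use all targets whose coordinates are $0$ or powers of $1+\varepsilon/2$ in $[1,nW]$. There are $O(\varepsilon^{-1}\log(nW))^k$ of them. For every tour $\tilde H$, one of them lies between $(1-\varepsilon/2)w(\tilde H)$ and $w(\tilde H)$. □

If $W$ is polynomial in $n$, then (1) turns the bound in item 3 into $f\,N^{O(1)}$, with constants that depend on the degree of the polynomial.

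## 3 Max-STSP

For undirected graphs, only Lemma 2.4 has to be replaced. Serdyukov [19] moves one edge from each cycle of a cycle cover to a matching and takes the better of the two resulting path sets. This is a single global choice, so it cannot balance several objectives. We turn it into many small independent choices. The idea of coloring an edge differently from the matching edge at its tail appears in [7, Lemma 1].

**Lemma 3.1.** *Undirected graphs admit a light-edge algorithm with ratio $3/4$.*

*Proof.* The gadget graph has two disjoint parts. Each vertex has two ports in the first part and one port in the second. In each part, an edge $uv$ has a gadget. One of its private nodes is joined to the ports of $u$ and the other to the ports of $v$, by edges of weight $w(uv)/2$.

Valid matchings describe exactly the pairs $(C,M)$ in which $C\subseteq E$ has maximum degree at most two and $M\subseteq E$ is a matching. The weight is $w(C)+w(M)$. A path set $U$ splits into two matchings $M_1$ and $M_2$, and the pairs $(U,M_1)$ and $(U,M_2)$ have average weight $\frac32w(U)$. So if $s$ is attainable, Lemma 2.3 gives a pair with
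$$w(C)+w(M)\ge\tfrac32s-O(1/L).\tag{3}$$
If it finds no matching, we return $\emptyset$. An edge of $C\cap M$ is regarded as two copies.

*Designated edges.* Following Serdyukov, we construct a set $D$ with one edge from each cycle of $C$ such that $D\cap M=\emptyset$ and $M\cup D$ is a path set. Process the cycles in turn. The vertices of the current cycle have degree at most one in $M\cup D$. Take one of them, $u$. At most one of its two neighbors on the cycle lies in the component of $u$ in $(V,M\cup D)$. Add to $D$ the edge from $u$ to a neighbor outside this component.

Apply Lemma 2.2 to $M\cup D$ with $d=w$ and $\ell=L$. Delete $R\cap M$ from $M$, and delete $R\cap D$ from both $D$ and $C$. Then (3) still holds, with a larger constant, and $D$ still consists of exactly one edge of each cycle of $C$. Each component of $(V,M\cup D)$ now has at most $4L$ vertices.

*Coloring.* Orient each path and cycle of $C$. Color each component of $(V,M\cup D)$ red or blue in any way, and let its vertices inherit the color. Then color the edges as follows.

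- An edge of $M$ gets the color of its endpoints.
- An edge $(u,v)\in C\setminus D$ gets the color opposite to that of $u$.
- An edge $(u,v)\in D$ gets the color of the predecessor of $u$ on its cycle. Thus its color differs from that of the edge of $C$ entering $u$.

We claim that the red edges always form a path set. The two copies of an edge of $C\cap M$ get different colors. No vertex has three red edges, because its outgoing edge differs in color from its matching edge or from its incoming edge.

Suppose that $Z$ is a red cycle. Since $M\cup D$ is acyclic, $Z$ contains an edge $(v,v')\in C\setminus D$. Since $C\setminus D$ is acyclic, we can choose it such that no edge of $Z\cap(C\setminus D)$ enters $v$. The vertex $v$ is blue, and so is its matching edge if it has one. The other edge of $Z$ at $v$ must therefore be an edge $(u,v)\in D$. Now $u$ is in the same component as $v$, so any matching edge at $u$ is blue. The edge of $C$ entering $u$ is also blue, because $(u,v)$ is red. Thus $u$ has only one red edge, a contradiction.

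*Choosing the colors.* The color of each edge is determined by a single component, and the edge is red for exactly one of the two colors of that component. A component determines at most three edges per vertex. The weight of each of its two alternatives therefore has norm at most $12L\delta=12/L$. By Lemma 2.1, we find a coloring whose red edges weigh at least
$$\tfrac12\big(w(C)+w(M)\big)-24/L\ge\tfrac34s-O(1/L).\qquad\square$$

**Theorem 3.2.** *For $k$-Max-STSP, all three tasks of Theorem 2.7 can be solved deterministically with ratio $3/4-\varepsilon$, within the same bounds on time and size.*

*Proof.* Use Lemma 3.1 in place of Lemma 2.4 in the proof of Theorem 2.7. □

## 4 Lower Bounds

The factor $n^{\lfloor k/2\rfloor}$ is essentially forced by the size of the output.

**Theorem 4.1.** *Fix $\alpha\in(0,1]$, and let $n\ge2k$. There is an instance of $k$-Max-ATSP on $n$ vertices, with integer weights of $O(n)$ bits, for which every $\alpha$-approximate Pareto curve has at least $\lfloor n/k\rfloor^{d}$ tours, where $d=\lfloor k/2\rfloor$. For $k$-Max-STSP, the same holds with $d=2\lfloor k/4\rfloor\ge\lfloor k/2\rfloor-1$.*

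*Proof.* Let $m=\lfloor n/k\rfloor$ and $B=\lfloor1/\alpha\rfloor+1$. For each $j\in[d]$, take a vertex $c_j$ and edges $e_{j,1},\dots,e_{j,m}$ from $c_j$ to $m$ new vertices. The edge $e_{j,a}$ has weight $B^a$ in objective $2j-1$ and weight $B^{m+1-a}$ in objective $2j$. In the undirected case, identify $c_{2h-1}$ with $c_{2h}$ for all $h\in[d/2]$. Extend this to a complete graph on $n$ vertices in which all other weights are $0$.

For each $a\in[m]^d$, some tour $\tilde H_a$ contains all edges $e_{j,a_j}$. Let $H$ be a tour with $w(H)\ge\alpha w(\tilde H_a)$. Then $H$ contains an edge $e_{j,b_j}$ for every $j$. By the degree constraints, it contains exactly one for every $j$. Since $B>1/\alpha$, objective $2j-1$ forces $b_j\ge a_j$, and objective $2j$ forces $b_j\le a_j$. Hence different vectors $a$ need different tours. □

For the second bound, we use a result of Impagliazzo, Paturi, and Zane [12] (see also [5, Chapter 14]). Under the exponential time hypothesis (ETH), satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

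**Theorem 4.2.** *Assume ETH. For either variant, no deterministic algorithm with running time $2^{o(k)}N^{O(1)}$ solves the target problem or approximates the Pareto curve with a positive ratio. This holds even for weights $0$ and $1$.*

*Proof.* Take a 3-CNF formula with $m$ clauses, and create one objective per clause. For each variable $x$, create a vertex $c_x$ with edges to two new vertices, one for each literal of $x$. Such an edge has weight $1$ in the objectives of the clauses that contain its literal. In the undirected case, give $c_x$ a third edge to a new vertex, with weight $1$ in an objective of its own. All other weights are $0$. We have $k\le4m$.

A satisfying assignment gives a path set, and hence a tour, of weight at least $1$ in every objective. Conversely, consider a tour that is positive in every objective. It uses at most one literal edge at each $c_x$, and these literals satisfy all clauses. An algorithm as in the statement would thus decide satisfiability in time $2^{o(m)}$. □

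## 5 Open Problems

For fixed $\varepsilon$, the target problem can be solved in time $2^{O(k\log k)}N^{O(1)}$, and ETH excludes $2^{o(k)}N^{O(1)}$. Can the factor $\log k$ in the exponent be removed?

By Lemmas 2.5 and 2.6, any better light-edge algorithm improves the ratio in all three tasks without changing the form of the time bounds. Can the single-criterion ratios $7/10$ and $4/5$ be reached for light edges in time polynomial in both $n$ and $k$?
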